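\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}

\title{The Price of Data-based LQG Control under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much can be lost when a linear quadratic Gaussian (LQG) controller, learned from input-state-output data of full rank, runs under bounded rather than Gaussian noise. The plant is any stabilizable and detectable discrete-time linear time-invariant system of order $n$. The LQG weights are the positive definite matrices that define the noise ellipsoid and the performance norm. The benchmark is the best strictly causal nonlinear design that knows the plant.

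For noise-free offline data, the worst-case error of the steady-state Kalman observer is within a factor $O(n\log n)$ of the set-membership optimum. The peak-to-peak gain of the LQG controller is within a factor $O(n^2)$ of the optimal gain $g_*$. The constants are absolute. For noisy offline data, the least-squares LQG controller is stabilizing and keeps the factor $O(n^2)$ if the noise-to-signal ratio is below a constant times $1/(ng_*)$. Examples show that none of these three orders can be improved. In the two examples on control, the numbers of inputs and outputs grow with $n$.
\end{abstract}

\section{Introduction}

In many applications, all that is known about the noise is a bound on its size. The best estimator then propagates the set of states compatible with the measurements \cite{schweppe,shammatu}, and the best controller feeds back this set \cite{shammatu}. Such controllers can outperform the optimal linear designs of \cite{dahlehpearson}; see \cite{dahlehshamma,stoorvogel}. They are expensive to run, so a Kalman observer and a linear quadratic regulator (LQR) are commonly used instead.

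The same choice arises in data-driven control. Set-based \cite{alanwar} and moving horizon \cite{wolff} estimators solve an optimization problem at every step. Building on \cite{vanwaarde,depersis}, Liu, Sun, Wang, Bullo, and Chen \cite{liu} instead learn an LQG controller from offline input-state-output data and operate it under bounded noise. They give robust stability guarantees for sufficiently small offline noise. In one of their experiments, the set-based estimator has about half the error of their observer and takes about $5\times10^4$ times longer per step. Their analysis does not say whether the loss is always moderate, or how the admissible offline noise relates to the difficulty of the plant. Since LQG controllers have no guaranteed margins \cite{doyle}, one might expect the loss to be unbounded even among plants of a fixed order.

We show that the loss is bounded in terms of the order alone, and we find its exact rate of growth. No norm, decay rate, or controllability or observability measure of the plant enters the ratio.

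Several earlier results are close to ours. Boyd and Doyle \cite{boyddoyle} bound the peak gain of a linear system by a multiple of its order times its $\mathcal H_\infty$ norm. Together with Nehari's theorem and the Hankel estimates of \cite{glover}, this yields an $O(n^2)$ comparison of LQG with \emph{linear time-invariant} controllers, and our proof uses that route. The difficulty lies in nonlinear competitors. For energy-bounded noise they offer no advantage \cite{khargonekar,sabag}, but for pointwise bounded noise they do \cite{stoorvogel}. The $\mathcal H_\infty$ bounds for least-squares estimators in \cite{hassibi} also concern energy rather than peaks. The learning results \cite{mania,zheng,lee} concern the expected quadratic cost and have plant-dependent constants. We know of no published bound, depending only on $n$, that compares the LQG controller or its Kalman observer with the nonlinear optimum under pointwise bounded noise.

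For stabilizable and detectable plants, with LQG weights matched to the noise ellipsoid and the performance norm, the contributions are the following.
\begin{itemize}
\item[c1)] With noise-free data of full rank, the Kalman observer is within $O(n\log n)$ of every strictly causal estimator, and the LQG controller is within $O(n^2)$ of every strictly causal output feedback (Theorems \ref{thm:kf} and \ref{thm:lqg}).
\item[c2)] With noisy data of full rank, the least-squares LQG controller keeps the factor $O(n^2)$ up to a noise-to-signal ratio of order $1/(ng_*)$ (Theorem \ref{thm:data}).
\item[c3)] The orders $n\log n$, $n^2$, and $1/(ng_*)$ are optimal over this class of plants (Theorems \ref{thm:lowkf} and \ref{thm:lowlqg}).
\end{itemize}

\emph{Notation:} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, a prime denotes transposition, and $\be_j$ is the $j$th unit vector. For a signal $s$, $\|s\|_p$ is the $\ell_p$ norm of $t\mapsto\|s(t)\|$. A filter $(Fs)(t)=\sum_kF_ks(t-k)$ is identified with its coefficient sequence and with $F(\lambda)=\sum_kF_k\lambda^k$. It is strictly causal if $F_k=0$ for $k\le0$. Its adjoint is $F^*$, and $\|F\|_\TT$ is the essential supremum of $\|F(\lambda)\|$ on the unit circle $\TT$. Convolution is written $*$, and logarithms are natural.

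\section{Preliminaries and Problem Formulation}

\subsection{Problem formulation}
The plant is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
with $x(t)\in\mathbb R^n$ and any numbers of inputs and outputs. Given positive definite $N_x,N_y,W_x,W_u$, noise is measured by $w'N_x^{-1}w+v'N_y^{-1}v$ and performance by $x'W_xx+u'W_uu$. We change coordinates in $x$, $y$, and $u$ so that $N_x$, $N_y$, and $W_u$ are identities, and we set
\[
E:=W_x^{1/2},\qquad d:=(w,v),\qquad z:=(Ex,u).
\]

\begin{assumption}[Plant]\label{as:plant}
The pair $(A,B)$ is stabilizable and the pair $(A,C)$ is detectable.
\end{assumption}

\begin{assumption}[Offline data]\label{as:data}
One or several experiments provide matrices satisfying $X_1=AX_0+BU_0+W_0$ and $Y_0=CX_0+V_0$, where the noise matrices $W_0,V_0$ are unknown. The matrix $\Phi_0:=[X_0'~U_0']'$ has full row rank.
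\end{assumption}

\begin{definition}[Optimal peak gain]
A policy $\kappa$ is a sequence of Borel maps $u(t)=\kappa_t(y(0),\dots,y(t-1))$. Its gain $g(\kappa)$ is the supremum of $\|z\|_\infty$ over $\|d\|_\infty\le1$, with $x(0)=0$. Let $g_*:=\inf_\kappa g(\kappa)$.
\end{definition}

\begin{definition}[Optimal estimation error]
An estimator computes $\hat x(t)$ from the inputs and outputs before time $t$. Its error is the supremum of $\|E(x-\hat x)\|_\infty$ over all inputs and all $\|d\|_\infty\le1$, with $x(0)=0$. Let $h_*$ be the infimum of this error over all estimators.
\end{definition}

Both benchmarks may use the true matrices and unlimited memory.

\begin{remark}
The separate bounds $\|w\|\le\bar w$ and $\|v\|\le\bar v$ of \cite{liu}, with $\bar w,\bar v>0$, correspond to $N_x=\bar w^2I$ and $N_y=\bar v^2I$. The resulting set of values of $d$ lies between the balls of radii $1$ and $\sqrt2$. The ratios below therefore change by at most a factor $\sqrt2$.
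\end{remark}

\begin{problem}\label{prob}
Find how far the data-based Kalman observer and LQG controller can be from $h_*$ and $g_*$, and how much offline noise the controller is guaranteed to tolerate.
\end{problem}

\subsection{Model-based LQG control}
Let $P$ and $\Sigma$ be the stabilizing solutions of the control and filtering Riccati equations, with weights $(W_x,I)$ and $(I,I)$. Put $R_u=I+B'PB$ and $R_y=I+C\Sigma C'$. With $K=-R_u^{-1}B'PA$ and $L=A\Sigma C'R_y^{-1}$, the Kalman observer is
\begin{equation}\label{eq:obs}
\hat x(t+1)=A\hat x(t)+Bu(t)+L\big(y(t)-C\hat x(t)\big),\qquad\hat x(0)=0,
\end{equation}
and the LQG controller applies $u=K\hat x$. Write $h_{\rm KF}$ for the error of \eqref{eq:obs} and $g_{\rm LQG}$ for the gain of the controller.

For analysis, run \eqref{eq:obs} alongside an arbitrary policy, and define
\[
e=x-\hat x,\qquad\nu=R_y^{-1/2}(y-C\hat x),\qquad q=R_u^{1/2}(u-K\hat x).
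\]
With $A_L=A-LC$, we have
\begin{align*}
e(t+1)&=A_Le(t)+w(t)-Lv(t),\\
x(t+1)&=(A+BK)x(t)-BKe(t)+w(t)+BR_u^{-1/2}q(t).
\end{align*}
Hence
\begin{equation}\label{eq:youla}
e=\sG d,\qquad\nu=\sV d,\qquad z=\sT d+\sU q,
\end{equation}
where $\sG,\sV,\sU$ are stable causal filters of order at most $n$. The LQG closed loop $\sT$ is stable, strictly causal, and of order at most $2n$. By induction, $q(t)$ is a Borel function of $\nu(0),\dots,\nu(t-1)$. Also, $q=R_u^{1/2}(u-Kx+Ke)$ is bounded whenever $z$ and $d$ are.

We use the following standard facts of $\mathcal H_2$ theory \cite{chenfrancis,zdg}. Under white noise, \eqref{eq:obs} minimizes the steady-state error variance of each state component. The filter $\sT$ has the least $\mathcal H_2$ norm among closed loops of strictly causal linear controllers. Moreover,
\begin{equation}\label{eq:h2}
\sU^*\sU=I,\qquad\sV\sV^*=I,\qquad(\sG\sV^*)_k=0\ \text{ and }\ \sR_k=0\ \text{ for }k\ge1,
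\end{equation}
where $\sR:=\sU^*\sT\sV^*$. The last two identities are the orthogonality conditions for these two minimizations.

A real policy of gain $g$ can also be run on complex noise with $\|d\|_\infty\le s$. We run it on $\mathrm{Re}\,d/s$ and $\mathrm{Im}\,d/s$ separately, multiply the results by $s$, and recombine them. This preserves \eqref{eq:youla} and the properties of $q$, and it gives $\|z\|_\infty\le\sqrt2\,sg$.

\subsection{Relevant results}
The first lemma is the trace argument of \cite{boyddoyle,glover}, stated for an arbitrary interval.

\begin{lemma}\label{lem:trace}
Let $\|F\|_\TT<\infty$ and let $J$ be an interval of integers. Suppose that $[F_{s+i+j}]_{i,j=0}^l$ has rank at most $r$ whenever $[s,s+2l]\subset J$. Then $\sum_{k\in J}\|F_k\|\le2r\|F\|_\TT$. If $J=[1,\infty)$, then also $k\|F_k\|\le r\|F\|_\TT$ for $k\ge1$.
\end{lemma}
\begin{proof}
Up to reordering, each of these matrices is a submatrix of the convolution operator. Its nuclear norm is therefore at most $r\|F\|_\TT$. The nuclear norm dominates the sum of the norms of the diagonal blocks, and likewise of the antidiagonal blocks. Diagonals with $s$ even and $s$ odd give the first claim. The antidiagonal with $s=1$ and $l=k-1$ gives the second.
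\end{proof}

For $|\alpha|<1$, let $k_\alpha(t)=(1-|\alpha|^2)^{1/2}\alpha^t$ for $t\ge0$, and $k_\alpha(t)=0$ for $t<0$.

\begin{lemma}[Nehari; Bonsall \cite{bonsall}; Treil {\cite[Sec.~1 and Thm.~1.1]{treil}}]\label{lem:hankel}
Let $H=[\varrho_{i+j}]_{i,j\ge0}$, where the complex column vectors $\varrho_k$ decay exponentially. There is a function $\varphi$ with $\varphi_{-k}=\varrho_k$ for $k\ge0$ and $\|\varphi\|_\TT=\|H\|$. Moreover, $\|H\|\le2\sqrt{\mathrm e}\,\sup_{|\alpha|<1}\|Hk_\alpha\|_2$.
\end{lemma}

\begin{lemma}[Gaussian correlation inequality \cite{royen}]\label{lem:gci}
Under a centered Gaussian law on $\mathbb R^N$, a finite intersection of closed, convex, origin-symmetric sets has probability at least the product of their probabilities.
\end{lemma}

\section{Performance of LQG Control Using Noise-free Data}

Split the Moore--Penrose inverse as $\Phi_0^\dag=[\Phi_1^\dag~\Phi_2^\dag]$ and set
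\begin{equation}\label{eq:ls}
\hat A=X_1\Phi_1^\dag,\qquad\hat B=X_1\Phi_2^\dag,\qquad\hat C=Y_0\Phi_1^\dag.
\end{equation}
If $W_0=0$ and $V_0=0$, these are the true matrices, and the data-based controller of \cite{liu} equals the model-based one. It therefore suffices in this section to study the latter.

\subsection{Kalman observer}
For a state sequence $e$, the noise
\[
d_e(s):=\big(e(s+1)-Ae(s),\,-Ce(s)\big)
\]
moves the state along $e$ without affecting the output. Define
\[
h_0:=\sup\big\{\|Ee(t)\|:\ t\ge0,\ e(0)=0,\ \|d_e(s)\|\le1\text{ for }0\le s<t\big\}.
\]
No policy or estimator can distinguish $d_e$ from $-d_e$, and the resulting states differ by $2e(t)$. Thus
\begin{equation}\label{eq:h0}
h_0\le\min\{h_*,g_*\}.
\end{equation}

\begin{theorem}[Price of the Kalman observer]\label{thm:kf}
Under Assumption \ref{as:plant},
\[
h_{\rm KF}\le\pi_nh_0\le\pi_nh_*,\qquad\pi_n:=2+6n\big(4+\log(2n+1)\big).
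\]
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to a projection.}
By time invariance, it suffices to bound $\|E(\sG d)(0)\|$ for $d$ supported on finitely many negative times with $\|d\|_\infty\le1$. Let $\Pi$ be truncation to negative times, and put $d^\circ=\sV^*\Pi\sV d$.

By \eqref{eq:h2}, $(\sG d^\circ)(0)=0$, and $\sV(d-d^\circ)$ vanishes at negative times. Hence $e:=\sG(d-d^\circ)$ satisfies $e(0)=(\sG d)(0)$ and $d_e(s)=(d-d^\circ)(s)$ for $s<0$. Also, $e(s)\to0$ as $s\to-\infty$. Replace $e(-\ell)$ by zero, apply the definition of $h_0$ on $[-\ell,0]$, and let $\ell\to\infty$. This gives
\begin{equation}\label{eq:leb}
\|E(\sG d)(0)\|\le h_0\big(1+\|d^\circ\|_\infty\big).
\end{equation}

The signal $d^\circ$ vanishes at nonnegative times. Fix $t<0$ and a real unit vector $a$. Then $a'd^\circ(t)=\langle\psi,d\rangle$, where $\psi=\sV^*\phi$ and $\phi(r)=\sV_{r-t}a$ for $t\le r<0$, with $\phi=0$ elsewhere. It remains to bound $\|\psi\|_1$.

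\emph{Step 2: A bound on the circle.}
Up to a shift, $\phi$ is the partial sum $\sum_{k<l}f_k\lambda^k$ of $f=\sV a$, where $l=-t$. We have $\|f\|_\TT\le1$, and Lemma \ref{lem:trace} gives $\|f_k\|\le\min\{1,n/k\}$ for $k\ge1$.

Let $b=\lceil l/n\rceil$. Consider the de la Vall\'ee Poussin multiplier that equals $1$ for $|k|\le l$ and decreases linearly to $0$ at $|k|=l+b$. For $|\theta|\le\pi$, its kernel has modulus
\[
\frac{|\sin((2l+b)\theta/2)\sin(b\theta/2)|}{b\sin^2(\theta/2)}\le\min\Big\{2l+b,\ \frac{\pi}{|\theta|},\ \frac{\pi^2}{b\theta^2}\Big\}.
\]
The mean of this modulus is at most $2+\log((2l+b)/b)\le2+\log(2n+1)$. The image of $f$ under the multiplier differs from the partial sum by at most $\sum_{k=l}^{l+b-1}\|f_k\|\le2$. Consequently,
\[
\|\psi\|_\TT\le\|\phi\|_\TT\le\Lambda:=4+\log(2n+1).
\]

\emph{Step 3: Low rank on two intervals.}
Write $\sV_k=C_vA_L^{k-1}B_v$ for $k\ge1$, and let $O_v=\sum_{j\ge0}(A_L')^jC_v'C_vA_L^j$. For $s<t$, the vector $\psi(s)$ is $B_v'(A_L')^{t-s-1}$ times a fixed vector. For $t<s<0$, direct summation gives
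\[
\psi(s)=(\sV_0'C_v+B_v'O_vA_L)A_L^{s-t-1}B_va-B_v'(A_L')^{-1-s}O_vA_L^{-1-t}B_va.
\]
Lemma \ref{lem:trace} thus applies on these two intervals with $r=n$ and $r=2n$. Finally, $\|\psi(t)\|\le\|\psi\|_2\le1$, and $\psi(s)=0$ for $s\ge0$. Hence $\|\psi\|_1\le1+6n\Lambda$, and \eqref{eq:leb} and \eqref{eq:h0} give the result.
\end{proof}

\subsection{LQG controller}
The next lemma is the main step. It shows that no nonlinear policy can do much better than the Hankel norm of any single column of $\sR$.

Against Gaussian noise, nonlinear policies gain nothing in mean square, but Gaussian noise is unbounded. We therefore condition it to be bounded and show that the conditioning gives the policy little information. Similar uses of correlation inequalities occur in vector balancing \cite{giannopoulos}. Step 2 below is a second-moment version of the coupling in \cite{talagrand}.

\begin{lemma}\label{lem:key}
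Under Assumption \ref{as:plant}, for every complex unit vector $a$, the matrix $H_a=[\sR_{-i-j}a]_{i,j\ge0}$ satisfies $\|H_a\|\le1400\,g_*$.
\end{lemma}

\begin{proof}
Fix a policy of finite gain $g$ and a point $\alpha=\rho\,\mathrm e^{\mathrm i\theta}$ with $0\le\rho<1$. Write $k=k_\alpha$. Let $\tau$ be the power of two with $1\le(1-\rho)\tau<2$, and put $M=70$ and $p=(16/M)^4$. Terms $O(\cdot)$ below may depend on everything except the horizon $N$.

View $\gamma\in\mathbb R^N$ as a signal supported on $\{1,\dots,N\}$, and define
\[
d^\gamma=f*\gamma,\qquad f=\sV^*ak,\qquad\mathcal K=\{\gamma:\|d^\gamma\|_\infty\le M\}.
\]
By \eqref{eq:h2}, $\sV d^\gamma=a\,k*\gamma$. In particular, $\mathcal K$ is bounded.

\emph{Step 1: The set $\mathcal K$ is large.}
Let $\gamma$ be standard Gaussian, and put $D(t)=\mathrm e^{-\mathrm i\theta t}d^\gamma(t)$. Since $\|f(\lambda)\|=|k(\lambda)|$ on $\TT$, Parseval's identity gives
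\[
\EE\|D(t)\|^2\le1,\qquad\EE\|D(t)-D(s)\|^2\le2(1-\rho^{|t-s|})\le4|t-s|/\tau.
\]
A centered Gaussian vector $X$ obeys $\EE\|X\|^4\le3(\EE\|X\|^2)^2$. Consider a block of $\tau$ consecutive times. Each of them is reached from the first by at most one step of each length $2^{-j}\tau$, and at most $2^j$ different steps of that length occur. Therefore
\[
\Big(\EE\max_{\rm block}\|D(t)\|^4\Big)^{1/4}\le3^{1/4}+\sum_{j\ge1}(48\cdot2^{-j})^{1/4}<16.
\]
So the bound $M$ fails on a given block with probability at most $p$.

Because $f$ decays exponentially, there is $\ell_0$, independent of $N$, with $\sum_{t\notin[-\ell_0,N+\ell_0]}\EE\|d^\gamma(t)\|^2\le1$. The bound $M$ then fails outside this window with probability at most $1/2$. Cover the window by $N/\tau+O(1)$ blocks and apply Lemma \ref{lem:gci}. This yields
\begin{equation}\label{eq:entropy}
\mathcal D:=-\log\mathbb P(\mathcal K)\le2pN/\tau+O(1).
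\end{equation}

\emph{Step 2: The conditioned noise is nearly white.}
From now on, $\gamma$ has the Gaussian law conditioned on $\mathcal K$. Its relative entropy with respect to the Gaussian law is $\mathcal D$. Let $\mathcal F_t$ be generated by the $\gamma_s$ with $s\le t$. Let $m_s$ and $\sigma_s^2>0$ be the mean and variance of $\gamma_s$ given $\mathcal F_{s-1}$. The variables $\eta_s=(\gamma_s-m_s)/\sigma_s$, $1\le s\le N$, are orthonormal martingale differences.

Use the chain rule for relative entropy and the fact that Gaussian laws maximize entropy at a given variance. With $\log\sigma\le\sigma-1$, they give
\begin{equation}\label{eq:coupling}
2\mathcal D\ge\sum_s\EE\big[m_s^2+\sigma_s^2-1-2\log\sigma_s\big]\ge\sum_s\EE\big[m_s^2+(\sigma_s-1)^2\big]=\EE\|\gamma-\eta\|_2^2.
\end{equation}

\emph{Step 3: Running the policy.}
Start the plant and the policy at a time $-\ell<0$. Let $\tilde d$ vanish before $-\ell$ and equal $d^\gamma$ after $-\ell$, and set $\tilde d(-\ell)=((\sG d^\gamma)(1-\ell),0)$. Then $\sG\tilde d=\sG d^\gamma$ after $-\ell$, and so $\sV\tilde d=a\,k*\gamma$ at all times.

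Choose $\ell$ so large that $\|\tilde d-d^\gamma\|_2\le1$ for all $\gamma\in\mathcal K$. Then $\|\tilde d\|_\infty\le2M$, and running the policy on this complex noise gives
\[
z=\sT\tilde d+\sU q,\qquad\|z\|_\infty\le3Mg.
\]
The signal $q$ is uniformly bounded. Since $q(t)$ is a function of earlier values of $\sV\tilde d$, it is $\mathcal F_{t-1}$-measurable.

\emph{Step 4: A test signal.}
Let $\psi$ be the restriction of $\sR ak$ to times $t\le0$, so that $\|\psi\|_2=\|H_ak\|_2$. We may assume $\psi\ne0$. Put $\zeta=\psi*\eta/\|\psi\|_2$, so that $\EE\|\zeta\|_2^2=N$. The variable $\zeta(t)$ involves only the $\eta_s$ with $s\ge t$. It is therefore orthogonal to every square-integrable $\mathcal F_{t-1}$-measurable vector.

The sequence $\sU\psi/\|\psi\|_2$ has unit $\ell_2$ norm and decays exponentially. Hence $\EE\|(\sU\zeta)(t)\|^2\le1$ for all $t$, and $\EE\|\sU\zeta\|_1\le N+O(1)$. It follows that
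\begin{equation}\label{eq:upper}
|\EE\langle\sU\zeta,z\rangle|\le3MgN+O(1).
\end{equation}
On the other hand, $\langle\sU\zeta,\sU q\rangle=\langle\zeta,q\rangle$ has mean zero, and $\sU^*\sT d^\gamma=\sR ak*\gamma$. Splitting $\gamma=\eta+(\gamma-\eta)$ gives
\begin{equation}\label{eq:lower}
\EE\langle\sU\zeta,z\rangle=N\|\psi\|_2+\EE\langle\zeta,\sR ak*(\gamma-\eta)\rangle+O(\sqrt N).
\end{equation}

Take $\varphi$ from Lemma \ref{lem:hankel} for $H_a$. The filter $\varphi-\sR a$ is strictly causal, and $k*(\gamma-\eta)$ is adapted to $(\mathcal F_t)$. So $\sR a$ can be replaced by $\varphi$ in the middle term of \eqref{eq:lower}. By \eqref{eq:entropy}, \eqref{eq:coupling}, and $\|k\|_\TT^2\le2\tau$, that term has modulus at most
\[
\|H_a\|\sqrt{N\cdot2\tau\cdot2\mathcal D}\le\|H_a\|\,N\big(\sqrt{8p}+o(1)\big).
\]
Divide \eqref{eq:upper} and \eqref{eq:lower} by $N$ and let $N\to\infty$. For every $\alpha$, we obtain
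\[
\|H_ak_\alpha\|_2\le3Mg+\sqrt{8p}\,\|H_a\|.
\]
Since $2\sqrt{\mathrm e}\sqrt{8p}<1/2$, Lemma \ref{lem:hankel} gives $\|H_a\|\le12\sqrt{\mathrm e}\,Mg\le1400g$. Take the infimum over policies.
\end{proof}

\begin{theorem}[Price of the LQG controller]\label{thm:lqg}
There is an absolute constant $c_1\ge1$ such that, under Assumption \ref{as:plant},
\[
\|\sT\|_\TT\le c_1n\,g_*,\qquad g_{\rm LQG}\le4c_1n^2g_*.
\]
\end{theorem}

\begin{proof}
Fix $\lambda\in\TT$ and a policy of finite gain $g$. We bound, at $\lambda$, the three terms of
\begin{equation}\label{eq:three}
\sT=(I-\sU\sU^*)\sT+\sU\sU^*\sT(I-\sV^*\sV)+\sU\sR\sV.
\end{equation}

For the first term, run the policy on $d(t)=\lambda^{-t}d_0$, $t\ge0$, where $\|d_0\|=1$. Let $\bar z$ and $\bar q$ be the averages of $\lambda^tz(t)$ and $\lambda^tq(t)$ over $0\le t<N$. Since $q$ is bounded, \eqref{eq:youla} gives $\bar z=\sT(\lambda)d_0+\sU(\lambda)\bar q+O(1/N)$. Project out the range of $\sU(\lambda)$ and let $N\to\infty$. The first term has norm at most $\sqrt2g$.

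For the second term, let $d_0$ be a unit vector with $\sV(\lambda)d_0=0$, and put $e_0=\sG(\lambda)d_0$. The innovation vanishes, so $d_0=(\lambda^{-1}e_0-Ae_0,-Ce_0)$ and $\sT(\lambda)d_0=(Ee_0,0)$. The ramp $e(t)=(t/N)\lambda^{-t}e_0$ has $\|d_e(t)\|\le1+O(1/N)$ for $0\le t<N$. Its real and imaginary parts show that $\|Ee_0\|\le\sqrt2h_0\le\sqrt2g_*$.

For the third term, note that $\lambda^{-1}\sR=\sU^*(\lambda^{-1}\sT)\sV^*$ has McMillan degree at most $4n$. By Kronecker's theorem, $H_a$ has rank at most $4n$. Apply Lemma \ref{lem:trace} on $J=(-\infty,0]$ to the function $\varphi$ of Lemma \ref{lem:hankel}. By \eqref{eq:h2} and Lemma \ref{lem:key},
\[
\|\sR(\lambda)a\|\le\sum_{k\le0}\|\sR_ka\|\le8n\|H_a\|\le11200\,n\,g_*.
\]

These three bounds prove the first claim. Lemma \ref{lem:trace} then gives $g_{\rm LQG}\le\sum_{k\ge1}\|\sT_k\|\le4n\|\sT\|_\TT$.
\end{proof}

\section{Performance of LQG Control Using Noisy Data}

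Let $\hat K$ and $\hat L$ be the LQG gains of the model \eqref{eq:ls}. The learned controller is
\begin{equation}\label{eq:learned}
\hat x(t+1)=(\hat A+\hat B\hat K-\hat L\hat C)\hat x(t)+\hat Ly(t),\qquad u(t)=\hat K\hat x(t).
\end{equation}
With $Z_0=\mathrm{diag}(E,I)\Phi_0$, define the noise-to-signal ratio
\[
\epsilon:=\frac{(\|W_0\|^2+\|V_0\|^2)^{1/2}}{\sigma_{\min}(Z_0)}.
\]
By Assumption \ref{as:data}, $(A-\hat A)x+(B-\hat B)u=-W_0Z_0^\dag z$ and $(C-\hat C)x=-V_0Z_0^\dag(Ex,0)$. Hence the plant with noise $d$ has the same trajectories as the model with noise
\begin{equation}\label{eq:delta}
\hat d=d+\Delta z,\qquad\|\Delta\|\le\epsilon.
\end{equation}
Below, $\hat g_*$, $\hat h_0$, and $\hat\sT$ refer to the model.

\begin{lemma}\label{lem:pert}
If two systems of the form \eqref{eq:sys} are related by \eqref{eq:delta} and $\epsilon g_*\le1/2$, then $\hat g_*\le2g_*$ and $\hat h_0\le2h_0$.
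\end{lemma}
\begin{proof}
Let $\kappa$ have gain $g<1/\epsilon$ on the plant, and put $s=1/(1-\epsilon g)$. Apply the policy $s\kappa(\cdot/s)$ to the model, with $\|\hat d\|_\infty\le1$. If $\|d(r)\|\le s$ for all $r<t$, then $\|z(t)\|\le sg$, and so $\|d(t)\|\le1+\epsilon sg=s$. By induction $\hat g_*\le sg$. Letting $g\to g_*$ gives the first claim.

Next, let $e$ be admissible on $[0,t]$ in the definition of $\hat h_0$, and put $b=\max_{r\le t}\|Ee(r)\|$. By \eqref{eq:delta}, $b\le h_0(1+\epsilon b)$. Since $\epsilon h_0\le1/2$ by \eqref{eq:h0}, we get $b\le2h_0$.
\end{proof}

\begin{theorem}[Price of the learned controller]\label{thm:data}
Let Assumptions \ref{as:plant} and \ref{as:data} hold, and suppose that
\begin{equation}\label{eq:snr}
\epsilon\le\frac1{4c_1n\,g_*}.
\end{equation}
Then \eqref{eq:learned} is well defined and internally stabilizes \eqref{eq:sys}. There are $b>0$ and $\rho\in(0,1)$, depending on the plant and the data, such that for all initial states and all bounded $d$,
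\begin{align*}
\|z(t)\|&\le b\rho^t\big(\|x(0)\|+\|\hat x(0)\|\big)+16c_1n^2g_*\|d\|_\infty,\\
\|E(x(t)-\hat x(t))\|&\le b\rho^t\|x(0)-\hat x(0)\|+2\pi_nh_*\big(\|d\|_\infty+\epsilon\|z\|_\infty\big).
\end{align*}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lqg}, $\epsilon\|\sT\|_\TT<1$. The small-gain theorem shows that the LQG controller of the plant stabilizes the model. The model therefore satisfies Assumption \ref{as:plant}, and \eqref{eq:learned} exists.

Theorem \ref{thm:lqg} for the model and Lemma \ref{lem:pert} give $\|\hat\sT\|_\TT\le2c_1ng_*$, so $\epsilon\|\hat\sT\|_\TT\le1/2$. By \eqref{eq:delta} and the small-gain theorem, the true closed loop is internally stable. Its transfer function $(I-\hat\sT\Delta)^{-1}\hat\sT$ is strictly causal, has order at most $2n$, and has norm at most $4c_1ng_*$ on $\TT$. Lemma \ref{lem:trace} gives the first inequality.

The error $x-\hat x$ obeys the Kalman error equation of the model, driven by $\hat d$. Theorem \ref{thm:kf} and Lemma \ref{lem:pert} bound the peak gain of this equation by $\pi_n\hat h_0\le2\pi_nh_*$. This gives the second inequality.
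\end{proof}

\begin{remark}[Comparison with existing results]
Theorem \ref{thm:data} differs from the guarantees in \cite{liu,mania,zheng} in two ways.
\begin{itemize}
\item[1)] \emph{The gain is compared with the optimum.} The input-to-state gain is bounded by a multiple, depending only on $n$, of the best gain of any policy.
\item[2)] \emph{The threshold does not involve the LQG loop.} Condition \eqref{eq:snr} contains no Riccati solution or closed-loop margin. If any policy has a moderate peak gain, then moderately accurate data suffice for LQG.
\end{itemize}
The theorem concerns the unregularized design \eqref{eq:learned}. The regularized programs of \cite{liu,depersis} are not analyzed here.
\end{remark}

\section{Worst-case Examples}

All examples have $E=I$ and widely separated time scales. Let $1/\delta\ge2$ be an integer. For real $a\ge0$, define
\[
p_a=\delta^{a+1},\qquad\lambda_a=1-p_a,\qquad\mathcal L_a(\lambda)=\frac{p_a\lambda}{1-\lambda_a\lambda}.
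\]
The low-pass filter $\mathcal L_a$ is strictly causal and has $\|\mathcal L_a\|_1=1$. As $\delta\to0$,
\begin{equation}\label{eq:limit}
\mathcal L_a(\lambda_b)\to1,\ \tfrac12,\ 0\qquad\text{for }a<b,\ a=b,\ a>b,\text{ respectively}.
\end{equation}
We use two elementary facts.
\begin{itemize}
\item[F1)] For a scalar causal filter $f$, the norm $\|f\|_1$ is at least the total variation of $f(\lambda)$ on $[0,1)$.
\item[F2)] Let $F^\sharp$ have least norm in a closed affine subspace of $\ell_2$. If $F^\mu$ lies in this subspace and $\limsup\|F^\mu\|_2\le\|F^\sharp\|_2$, then $F^\mu\to F^\sharp$ in $\ell_2$, by Pythagoras' theorem. Fatou's lemma then gives $\liminf\|a'F^\mu\|_1\ge\|a'F^\sharp\|_1$ for each vector $a$.
\end{itemize}

\subsection{Kalman observer}

\begin{theorem}[Sharpness of Theorem \ref{thm:kf}]\label{thm:lowkf}
There is an absolute $c>0$ such that, for every $n\ge5$, some stable single-output plant of order $n$ has $h_{\rm KF}\ge c\,n\log n\cdot h_*$.
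\end{theorem}

\begin{proof}
Let $m=\lfloor(n-2)/3\rfloor$. By a theorem of Landau \cite{landau}, there is a real stable all-pass filter $\Theta^{\rm L}$ of order $m$ with
\[
\sum_{k=0}^m\Theta^{\rm L}_k=G_m:=\sum_{k=0}^m\binom{2k}{k}^216^{-k}\ge\frac{\log(m+1)}\pi.
\]
Put $\Theta=\Theta^{\rm L}\prod_{i=1}^m(\lambda_i-\lambda)/(1-\lambda_i\lambda)$. The shifts of $\Theta$ are orthonormal. Among the filters $\lambda^m-J\Theta$ with $J\in\ell_2$ causal, the one of least norm is therefore
\[
F^\sharp=\lambda^m-\Theta\sum_{j=0}^m\Theta_{m-j}\lambda^j.
\]
As $\delta\to0$, each $\Theta_k$ tends to $\Theta_k^{\rm L}$, and $F^\sharp(\lambda_{i+1/2})\to1-(-1)^i\Theta^{\rm L}(1)G_m$ for $0\le i\le m$. By F1, we can fix $\delta$ with $\|F^\sharp\|_1>mG_m$.

Let $(A_\Theta,b_\Theta,c_\Theta',\Theta_0)$ be a stable realization of $\Theta$ of order $2m$. For a large parameter $\mu$, take $B=I$ and the following unforced dynamics, where $+$ denotes the next time step:
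\begin{gather*}
x_0^+=w_0,\qquad x_\Theta^+=A_\Theta x_\Theta+\mu b_\Theta x_0+w_\Theta,\qquad y=c_\Theta'x_\Theta+\mu\Theta_0x_0+v,\\
x_1^+=\mu x_0+w_1,\qquad x_k^+=x_{k-1}+w_k\ \ (2\le k\le m),\qquad x_{m+1}^+=\mu x_m+w_{m+1}.
\end{gather*}
Add decoupled states $x^+=w$ to reach order $n$.

Up to filters of size $O(1/\mu)$ acting on the noise components other than $w_0$, we have $y/\mu=\Theta x_0$ and $x_{m+1}(t)/\mu^2=x_0(t-m-1)$. All other states are $O(\mu)$. The estimator that simulates the plant and ignores $y$ therefore shows $h_*\le2\mu^2$ for large $\mu$.

The Kalman error in $x_{m+1}$ responds to $w_0$ through $\mu^2\lambda^2F^\mu$, where $F^\mu=\lambda^m-J^\mu\Theta$ for some stable causal $J^\mu$. Compare its variance with that of the predictor built from the minimizing $J$. This gives $\|F^\mu\|_2\le\|F^\sharp\|_2+O(1/\mu)$. By F2, $h_{\rm KF}\ge\mu^2\|F^\mu\|_1\ge\mu^2mG_m$ for large $\mu$.
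\end{proof}

\subsection{LQG controller}
Let $n\ge3$ and $m=\lfloor n/3\rfloor$. Define unit vectors $b_i\in\mathbb R^{m+1}$ and a vector $\beta\in\mathbb R^n$ by
\[
b_{2j-1}=\be_j,\qquad b_{2j}=\frac{\be_j-\be_{j+1}}{\sqrt2},\qquad\beta_{2j-1}=(-1)^{j-1}\qquad(1\le j\le m).
\]
Set $b_i=\be_{m+1}$ for $2m<i\le n$, and let all other $\beta_i$ be zero. Consider the unstable auxiliary system
\begin{equation}\label{eq:aux}
\lambda_i\xi_i(t+1)=\xi_i(t)+b_i'u(t)-\beta_i\omega(t),\qquad\xi_i(0)=0,\quad1\le i\le n,
\end{equation}
with scalar noise $\omega$. In matrix form, $\xi^+=A_0(\xi-\beta\omega)+B_0u$. Since $\xi_i=\frac{\lambda}{\lambda_i-\lambda}(b_i'u-\beta_i\omega)$, a stable rational filter $u=F\omega$ makes $\xi$ a stable filter of $\omega$ if
\begin{equation}\label{eq:interp}
b_i'F(\lambda_i)=\beta_i,\qquad1\le i\le n.
\end{equation}
Let $F^\sharp$ be the strictly causal solution of \eqref{eq:interp} with least $\ell_2$ norm.

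\begin{lemma}\label{lem:aux}
There is an absolute $c_2$ such that the following hold for all sufficiently small $\delta$, depending on $n$.
\begin{itemize}
\item[a)] The filter $F^\sharp$ is stable and rational, $\|\be_{m+1}'F^\sharp\|_1>3m^2$, and $\|F^\sharp(\lambda_*)\|>m$ at $\lambda_*:=\lambda_{2m+1/2}$.
\item[b)] Some strictly causal Borel map $\omega\mapsto u$ keeps $\|u\|_\infty\le c_2$ and $\xi$ uniformly bounded over all $\|\omega\|_\infty\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part b) is proved in the Appendix. For a), the least-norm solution lies in the span of the vectors that represent the constraints. Thus $F^\sharp=\sum_k\alpha_kb_k\mathcal L_k$, where
\begin{equation}\label{eq:gram}
\sum_kb_i'b_k\,\mathcal L_k(\lambda_i)\,\alpha_k=\beta_i,\qquad1\le i\le n.
\end{equation}
By \eqref{eq:limit}, the matrix of this system tends to a triangular matrix with diagonal $1/2$. Hence the $\alpha_k$ converge, and $F^\sharp(\lambda_{i+1/2})\to s_i:=\sum_{k\le i}(\lim\alpha_k)b_k$.

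In the limit, \eqref{eq:gram} reads $b_i'(s_{i-1}+s_i)/2=\beta_i$. So $s_i$ is the reflection of $s_{i-1}$ in the hyperplane $b_i's=\beta_i$. Starting from $s_0=0$, induction gives $s_{2j}=(-1)^{j-1}2j\,\be_{j+1}$ for $j\le m$. In particular, $\|s_{2m}\|=2m$. Each of the remaining $n-2m\ge m$ reflections reverses this vector and changes its last coordinate by $4m$. Now apply F1.
\end{proof}

\begin{theorem}[Sharpness of Theorems \ref{thm:lqg} and \ref{thm:data}]\label{thm:lowlqg}
There is an absolute $c>0$ with the following properties.
\begin{itemize}
\item[i)] For every $n\ge3$, some controllable and observable plant of order $n$, with $\lfloor n/3\rfloor+1$ inputs and $n$ outputs, has $g_{\rm LQG}\ge cn^2g_*$ and $\|\sT\|_\TT\ge cng_*$.
\item[ii)] For every sufficiently large $n$, there are a plant of these dimensions and data from one-step experiments that satisfy Assumptions \ref{as:plant} and \ref{as:data} and $\epsilon\le1/(cng_*)$, but for which \eqref{eq:learned} is not stabilizing.
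\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: The plant.}
Fix $\delta$ as in Lemma \ref{lem:aux}. Let $\bar\beta=\beta/\|\beta\|$ and $\Omega=\beta\bar\beta'+I/\mu$ for a large $\mu$, so that $\|\Omega^{-1}\|\le\mu$. Take
\[
A=\Omega^{-1}A_0\Omega,\qquad B=\mu^{-2}\Omega^{-1}B_0,\qquad C=\mu\Omega.
\]
This plant is controllable because the $\lambda_i$ are distinct and the $b_i$ are nonzero. It is observable because $C$ is invertible. In the variables $\xi=\Omega x$, $\tilde u=u/\mu^2$, $\tilde y=y/\mu$, and $\omega=-\bar\beta'w$, it reads
\[
\xi^+=A_0\xi+B_0\tilde u-\beta\omega+w/\mu,\qquad\tilde y=\xi+v/\mu,\qquad\|z/\mu^2-(0,\tilde u)\|\le\|\xi\|/\mu.
\]

\emph{Step 2: Implementing strategies for \eqref{eq:aux}.}
With all signals zero at negative times, compute
\[
\hat\omega(t)=-\beta'\big(\tilde y(t)-A_0\tilde y(t-1)-B_0\tilde u(t-1)\big)/\|\beta\|^2.
\]
Then $\hat\omega(t)-\omega(t-1)$ is $1/\mu$ times a fixed finite filter of $d$. Feed $\hat\omega$ to a strictly causal strategy for \eqref{eq:aux}, and call the resulting input and state $u^\circ$ and $\xi^\circ$. The deviation $\vartheta=\xi-\xi^\circ+\beta\hat\omega$ satisfies
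\[
\vartheta(t+1)=A_0\vartheta(t)+B_0(\tilde u-u^\circ)(t)+w(t)/\mu+\beta\big(\hat\omega(t+1)-\omega(t)\big).
\]
The signal $\tilde y-\xi^\circ+\beta\hat\omega=\vartheta+v/\mu$ is available. Generate $\tilde u-u^\circ$ from it by a fixed strictly causal linear controller that stabilizes $(A_0,B_0,I)$. This defines a policy, under which $\vartheta$ and $\tilde u-u^\circ$ are $1/\mu$ times fixed stable filters of $d$.

Use first the strategy of Lemma \ref{lem:aux}b), rescaled for $|\hat\omega|\le2$. It gives $\|z\|_\infty/\mu^2\le2c_2+O(1/\mu)$. Hence, for large $\mu$,
\begin{equation}\label{eq:gsmall}
g_*\le3c_2\mu^2.
\end{equation}
Use next the linear strategy $F^\sharp$. By optimality of LQG, the $\mathcal H_2$ norm of $\sT/\mu^2$ is at most $\|F^\sharp\|_2+O(1/\mu)$.

\emph{Step 3: The LQG response.}
Apply the impulse $w(0)=-\bar\beta$ to the LQG loop, and put $F^\mu_k=\tilde u(k+1)$. Since $y(0)=0$, the filter $F^\mu$ is strictly causal. We have $\xi(1)=-\theta_\mu\beta$ with $\theta_\mu=1+1/(\mu\|\beta\|)$. Because $\xi$ stays bounded, $b_i'F^\mu(\lambda_i)=\theta_\mu\beta_i$ for all $i$.

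So $F^\mu/\theta_\mu$ satisfies \eqref{eq:interp}, and its norm is at most $\|F^\sharp\|_2+O(1/\mu)$ by Step 2. For large $\mu$, F2 and Lemma \ref{lem:aux}a) give
\[
g_{\rm LQG}\ge\mu^2\|\be_{m+1}'F^\mu\|_1\ge3m^2\mu^2,\qquad\|f\|\ge m\mu^2/2,\quad\text{where }f:=\mu^2\lambda_*F^\mu(\lambda_*).
\]
The maximum principle gives $\|\sT\|_\TT\ge\|f\|$. Together with \eqref{eq:gsmall}, this proves i).

\emph{Step 4: The data.}
Rename the plant just built $(\hat A,\hat B,\hat C)$. Let the true plant be $(\hat A,\hat B-\bar\beta f'/\|f\|^2,\hat C)$. The data $\Phi_0=I$, $X_1=[\hat A~\hat B]$, and $Y_0=[\hat C~0]$ come from the true plant with $W_0=[0~~\bar\beta f'/\|f\|^2]$ and $V_0=0$. Thus $\epsilon=1/\|f\|\le2/(m\mu^2)$, and \eqref{eq:ls} returns $(\hat A,\hat B,\hat C)$.

The true closed loop is the LQG loop of the model with the additional feedback $w=-\bar\beta f'u/\|f\|^2$. Its return difference $1-\mu^2\lambda f'F^\mu(\lambda)/\|f\|^2$ vanishes at $\lambda_*$. It therefore has the eigenvalue $1/\lambda_*>1$.

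For $m\ge12c_2$, apply Lemma \ref{lem:pert} with the two systems exchanged. By \eqref{eq:gsmall}, the true plant has $g_*\le6c_2\mu^2$. It is observable. It is also stabilizable, since bounded noise can drive an uncontrollable mode of modulus at least one to infinity. Finally, $n\le5m$ gives $\epsilon ng_*\le60c_2$, which proves ii).
\end{proof}

\section{Conclusions}
This paper answered Problem \ref{prob} up to absolute constants, for stabilizable and detectable plants and matched LQG weights. Under bounded noise, the worst-case price of the Kalman observer is of order $n\log n$, and that of the LQG controller is of order $n^2$. The least-squares LQG controller keeps the latter guarantee up to a noise-to-signal ratio of order $1/(ng_*)$, and it can lose stability at a larger multiple of that ratio.

The constant $c_1$ produced by the proof is large and was not optimized. The extremal plants are badly scaled and have many time scales, so the loss on a given plant may be far smaller. Whether the order $n^2$ persists with a fixed number of inputs is left open.

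\section{Appendix}
We prove Lemma \ref{lem:aux}b). Input $j$ serves one frequency band of $\omega$. Each band can demand an input of order one, but the total demand has bounded average power. The strategy therefore pauses a slow input while the faster ones are busy, and makes up the missed action later. This combines a stopping rule of the kind used for Carleson measures with the error feedback of noise-shaping quantizers.

\emph{Step 1: Splitting the noise into bands.}
Put $\omega_{-1}=\omega$ and $\omega_i=\mathcal L_{i+1/2}\,\omega_{i-1}$ for $i\ge0$. For $1\le j\le m$, define
\[
r_j=\beta_{2j-1}(\omega_{2j-2}-\omega_{2j-1}),\qquad\tau_j=1/p_{2j-2}\in\mathbb N.
\]
Then $|\omega_i|\le1$, $|r_j|\le2$, and $\sum_{l<j}\tau_l\le\tau_j$. With $p=p_{i+1/2}$, the recursion $\omega_i^+=(1-p)\omega_i+p\,\omega_{i-1}$ implies
\[
(1-p)(\omega_{i-1}-\omega_i)^2=\omega_{i-1}^2-\omega_i^2-\big((\omega_i^+)^2-\omega_i^2\big)/p.
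\]
Sum this over $1\le i\le2j-3$ and over an interval $\mathcal I$ of $\tau_j$ consecutive times. Since $1-p\ge1/2$ and $\sum_{i\le2j-3}1/p_{i+1/2}\le2\tau_j$, we obtain
\begin{equation}\label{eq:carleson}
\sum_{l<j}\sum_{t\in\mathcal I}r_l(t)^2\le6\tau_j.
\end{equation}

By \eqref{eq:limit}, the filter $\omega\mapsto\sum_j\be_jr_j$ satisfies \eqref{eq:interp} up to an error that vanishes as $\delta\to0$. The matrix in \eqref{eq:gram} has an invertible limit. For small $\delta$, adding a filter $F^c=\sum_k\alpha_k^cb_k\mathcal L_k$ with $\sum_k|\alpha_k^c|\le1$ therefore makes \eqref{eq:interp} exact.

\emph{Step 2: The strategy.}
Define $Q_j$ by
\[
1-Q_j(\lambda)=\prod_{i=2j-2}^{2j}\frac{1-\lambda/\lambda_i}{1-\lambda_{2j-2}\lambda}.
\]
Each factor equals $1-a\mathcal L_{2j-2}$ for some $a\in[1,3]$. With $p=1/\tau_j$, the $k$th coefficient of $\mathcal L_{2j-2}^{\,r}$ is $\binom{k-1}{r-1}p^r(1-p)^{k-r}$ for $k\ge r$. Only $r\le3$ occurs. Hence $Q_j$ is strictly causal, and for an absolute $c_0\ge1$,
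\begin{equation}\label{eq:kernel}
|Q_{j,k}|\le(c_0/\tau_j)\,\mathrm e^{-k/(2\tau_j)},\qquad k\ge1.
\end{equation}
Let $\varrho=1/(24c_0^2)$ and $\Gamma=(48+1024c_0^2)/\varrho$. Let $\chi_j(t)=1$ if $\sum_{l<j}a_l(t)^2>\Gamma$, and $\chi_j(t)=0$ otherwise, where
\[
a_j=r_j+Q_j(\chi_ja_j).
\]
Apply the input
\[
u=F^c\omega+\sum_{j=1}^m\be_j(1-\chi_j)a_j.
\]
These recursions define a strictly causal Borel map of $\omega$.

\emph{Step 3: Pauses are rare.}
We claim that $\chi_j=1$ at no more than $\varrho\tau_j$ times in any interval of length $\tau_j$. This holds for $j=1$ because $\chi_1=0$.

Suppose that the claim holds for an index $l$. By \eqref{eq:kernel}, the operator $a\mapsto Q_l(\chi_la)$ has absolute row sums at most $3c_0\varrho\le1/2$ and absolute column sums at most $2c_0$. The row bound gives $\|a_l\|_\infty\le4$. By Schur's test, the operator has $\ell_2$ norm at most $(6c_0^2\varrho)^{1/2}=1/2$.

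On an interval $\mathcal I$ that starts at $t_0$, the times before $t_0$ contribute at most $8c_0\mathrm e^{-(t-t_0)/(2\tau_l)}$ to $Q_l(\chi_la_l)(t)$. The squares of these contributions sum to at most $128c_0^2\tau_l$. Therefore
\[
\sum_{t\in\mathcal I}a_l(t)^2\le8\sum_{t\in\mathcal I}r_l(t)^2+1024c_0^2\tau_l.
\]
Now assume the claim for all $l<j$, and let $\mathcal I$ have length $\tau_j$. Summing over $l<j$ and using \eqref{eq:carleson} gives $\sum_{t\in\mathcal I}\sum_{l<j}a_l(t)^2\le\varrho\Gamma\tau_j$. Markov's inequality proves the claim for $j$. In particular, $\|a_j\|_\infty\le4$ for every $j$.

\emph{Step 4: Bounds on the input and the state.}
At time $t$, let $j$ be the largest index with $\chi_j(t)=0$. Then $\sum_{l\le j}a_l(t)^2\le\Gamma+16$. Hence $\|u\|_\infty\le c_2:=1+\sqrt{\Gamma+16}$.

Finally, the input can be written as
\[
u=\Big(F^c\omega+\sum_j\be_jr_j\Big)-\sum_j\be_j(1-Q_j)(\chi_ja_j).
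\]
The filter in parentheses satisfies \eqref{eq:interp}. For $j\le m$, we have $b_i'\be_j\ne0$ only if $2j-2\le i\le2j$, and then $1-Q_j$ vanishes at $\lambda_i$. So $b_i'u-\beta_i\omega$ is a sum of stable rational filters, each vanishing at $\lambda_i$, applied to signals bounded by $4$. Each $\xi_i$ is therefore bounded by a constant that depends only on $n$ and $\delta$. \hfill$\square$

\end{document}
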